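\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\tr}{^{\mathrm{T}}}
\DeclareMathOperator{\Trace}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Consistency of similarity-based heritability estimation\\
using weighted least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the consistency theorem of Wang and Lin for their
similarity representation (SMILE) estimator of heritability. The existing proof
studies a nonlinear profile equation through trace estimates and stochastic
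equicontinuity. We use instead the classical fact that a solution is a weighted
least-squares line, fitted to the squared outcomes in the eigenbasis of the
similarity matrix. A power series for the weights bounds the error of all such
lines at once by statistics that do not involve the estimator. Consistency
follows for similarity matrices of any rank. The same inequality gives the
convergence rate and the existence of a solution, and it relaxes the restriction
of the estimated signal-to-noise ratio to a compact set. An example shows that
the restriction cannot be removed altogether.

\medskip\noindent
\textbf{Key words:} Heritability; Signal-to-noise ratio; Variance components;
Weighted least squares.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Heritability is the share of the variance of a trait that is explained by
genotype. It is commonly estimated by fitting a Gaussian variance component
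model \citep{yang}, although genetic effects need not resemble independent
Gaussian draws. \citet{wanglin} apply the score equations of this model to a
general weighted Gram matrix of the genotypes and call the solution the SMILE
estimator. Their main theorem (Theorem~1 there) states that SMILE is consistent
for fixed genetic effects when the coefficients of the signal are decoupled from
the eigenvalues of that matrix. Their Theorem~2 adds a rate. This paper derives
both results from the formulas for the slope and intercept of a simple linear
regression.

\subsection{Problem formulation and definition}

Consider the linear model
\[
y=g+\varepsilon,\qquad g=X\beta,
\]
where $X\in\mathbb R^{n\times p}$ has i.i.d.\ centered rows with covariance
$\Sigma$ and $\beta$ is nonrandom. The targets are the signal variance
$\theta^2=\beta\tr\Sigma\beta$ and the noise variance $\sigma^2$. They determine
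the signal-to-noise ratio $\gamma_0=\theta^2/\sigma^2$ and the heritability
$\theta^2/(\theta^2+\sigma^2)$.

A similarity matrix is a positive semi-definite matrix $S=XWX\tr$ with
$\Trace(S)=n$, where $W$ may depend on $X$, $\Sigma$ and $\beta$. Let $r$ be its
rank. Let $u_1,\dots,u_n$ be orthonormal eigenvectors, with eigenvalues
$\lambda_1,\dots,\lambda_r>0$ and $\lambda_i=0$ for $i>r$, and put
$\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$. As in \citet{wanglin}, the
signal is taken to have the primal representation
\[
g=\sum_{i=1}^r\lambda_i^{1/2}\xi_iu_i .
\]
A SMILE estimator is a pair of positive numbers
$(\widehat\theta^2,\widehat\sigma^2)$ that solves
\begin{equation}\label{eq:smile}
y\tr V^{-1}y=n,\qquad y\tr V^{-2}y=\Trace(V^{-1}),\qquad\text{where }
V=\widehat\theta^2S+\widehat\sigma^2\I .
\end{equation}
We write $\widehat\gamma=\widehat\theta^2/\widehat\sigma^2$.

\subsection{Related literature and challenges}

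Earlier work on equations of the form \eqref{eq:smile} follows two lines.

\emph{Profile likelihood analysis:} Following \citet{hartley}, one eliminates the
scale and studies a nonlinear random function of the ratio. High-dimensional
versions of this argument use random matrix theory \citep{bonnet,jiang,huli} or a
uniform Hanson--Wright inequality proved by chaining \citep{dicker}. Those papers
assume random effects or an isotropic design. The only previous proof we know
under the decoupling condition is that of \citet{wanglin}, who reduce
\eqref{eq:smile} to $y\tr H(\gamma)y=0$ with
\[
H(\gamma)=(\I+\gamma S)^{-2}-n^{-1}\Trace\{(\I+\gamma S)^{-1}\}(\I+\gamma S)^{-1}.
\]
They split this form into three terms, find the exact order of $\Trace(HS)$, and
bound $\Trace(H^2)$, $\Trace(H^2S)$ and $\Trace(H^2S^2)$. Two equicontinuity
arguments then control the random terms over a compact set of ratios. The
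estimates are delicate because $r/n$ may tend to zero, in which case the positive
eigenvalues diverge.

\emph{Least-squares formulations:} Once the weights are frozen, the likelihood
equations are linear in the variance components. This is the basis of the
iteration of \citet{anderson} and is closely tied to the MINQUE of \citet{rao},
whose large-sample behavior was studied by \citet{brown}. \citet{ganjgahi}
compute heritability by a weighted regression of squared rotated data on
eigenvalues. Equal weights give a moment estimator of the type of
\citet{haseman}; see \citet{gal} for its bias under misspecification.
\citet{chen} shows for a related weighted estimating equation that any fixed
working ratio gives a consistent estimator. To treat \eqref{eq:smile} in this way,
one has to allow weights that depend on the solution itself.

\subsection{Overview of the argument and contributions}

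We take the least-squares formulation from this second line of work. Our
contribution is a deterministic inequality, Lemma~\ref{lem:det}, which holds for
all working ratios simultaneously. We rescale the regression weights to the form
\[
(1-sq_i)^{-2}=\sum_{k\ge0}(k+1)s^kq_i^k ,
\]
where $q_i$ depends only on the spectrum and $s\in[0,1)$ carries the ratio. These
weights are at least one, so the denominator of the slope is at least an ordinary
variance. This replaces the trace estimates. In the numerator, the bound
$s^k\le1$ removes the ratio from the series. This replaces the equicontinuity
arguments.

What remains is to control one fixed quadratic form at a time
(Lemma~\ref{lem:prob}). Here we borrow from Lemma~1 of \citet{wanglin} the idea of
calibrating the coefficients $\xi_i^2$ against $\|g\|^2/n$. All steps are proved
below, and no result of the papers cited above is assumed.

\subsection{Organization and notation}

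Section~\ref{sec:framework} sets up the regression and states the results, and
Section~\ref{sec:discussion} discusses them. The proofs are in the Appendix. The
complete proof of consistency consists of Sections~\ref{sec:wls},
\ref{pf:consis}, \ref{pf:det} and~\ref{pf:prob1}.

We put $\alpha=r/n$ and $t_i=\alpha\lambda_i$, so that $t_1,\dots,t_r$ have mean
one. Angle brackets denote an average over all $n$ indices. For example,
$\av{wt}=n^{-1}\sum_{i=1}^nw_it_i$, $\av{\lambda}=1$ and $\av{t}=\alpha$. We write
$a\lesssim b$ if $a\le Kb$, where $K$ depends only on the constants in the
assumptions. Limits are taken as $n\to\infty$, and $r$ may be random.

\section{The least-squares framework}\label{sec:framework}

\subsection{SMILE estimating equations as a regression}\label{sec:wls}

The spread of the spectrum is measured by the quantity of \citet{wanglin},
\[
\Delta_n=\frac1n\sum_{i=1}^r(t_i-1)^2+(1-\alpha)=\av{(t-1)^2}.
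\]
If $\Delta_n>0$, then $\lambda_1,\dots,\lambda_n$ are not all equal. In that case
let $z_i=u_i\tr y$ and, for $\gamma\ge0$, define the weighted least-squares fit
\[
(\widetilde\theta^2_\gamma,\widetilde\sigma^2_\gamma)
=\operatorname*{arg\,min}_{(a,b)\in\mathbb R^2}\
\sum_{i=1}^n\frac{(z_i^2-a\lambda_i-b)^2}{(1+\gamma\lambda_i)^2}.
\]
The fit is unique and is continuous in $\gamma$.

With $v_i=\widehat\theta^2\lambda_i+\widehat\sigma^2$, the equations
\eqref{eq:smile} say that the residuals $z_i^2-v_i$ are orthogonal to $(v_i)$ and
to the constant vector, under the weights
$v_i^{-2}\propto(1+\widehat\gamma\lambda_i)^{-2}$. Since $\widehat\theta^2>0$, we
may replace $(v_i)$ by $(\lambda_i)$, which gives the normal equations of the
fit. Hence a positive pair solves \eqref{eq:smile} if and only if
\begin{equation}\label{eq:fixed}
(\widehat\theta^2,\widehat\sigma^2)
=(\widetilde\theta^2_{\widehat\gamma},\widetilde\sigma^2_{\widehat\gamma}).
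\end{equation}

\subsection{Statistical properties of the estimator}

We work under the hypotheses of \citet{wanglin}. We spell out the independence of
the noise, on which their variance bounds for quadratic forms also rely.

\begin{Assumption}\label{as}
The variances $\theta^2$ and $\sigma^2$ are positive constants. The noise
variables $\varepsilon_i$ are independent of each other and of $(X,S)$, with mean
zero, variance $\sigma^2$ and bounded fourth moments. Moreover,
$X=Z\Sigma^{1/2}$, where $\Trace(\Sigma)=p$ and $Z$ has i.i.d.\ entries with mean
zero, variance one and bounded eighth moment.
\end{Assumption}

The design enters the proofs in only one way. The $g_i$ are i.i.d.\ with
$\E g_i^4\le\max(3,\E Z_{11}^4)\theta^4$, so
\begin{equation}\label{eq:T}
T=\frac{\|g\|^2}{n}=\frac1r\sum_{i=1}^rt_i\xi_i^2
\qquad\text{satisfies}\qquad \E T=\theta^2,\quad \E(T-\theta^2)^2\lesssim\frac1n .
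\end{equation}
The conditions on the similarity matrix are as follows.
\begin{itemize}
\item[(C1)] For a constant $C\ge1$, $C^{-1}\le t_i\le C$ for all $i\le r$.
\item[(C2)] For each fixed bounded function $f$,
\[
\sum_{i=1}^r\Big(\frac{\xi_i^2}{\|\xi\|^2}-\frac1r\Big)f(\lambda_i)\to0
\quad\text{in probability.}
\]
\item[(C3)] The means $\E[\xi_i^2\mid\Lambda]$ have a common value $\tau^2$, and
$\Omega=\Cov\{(\xi_1^2,\dots,\xi_r^2)\tr\mid\Lambda\}$ satisfies
$\lambda_{\min}(\Omega)\ge c'\lambda_{\max}(\Omega)$ for a constant $c'>0$.
\end{itemize}

Let $e_i=z_i^2-\theta^2\lambda_i-\sigma^2$ be the regression errors at the true
parameters. We sum them separately over the range and the null space of $S$:
\[
L(f)=\frac1n\sum_{i\le r}f(t_i)e_i,\qquad N=\frac1n\sum_{i>r}e_i .
\]
Put $q(t)=1-t/C$ and $\rho=1-C^{-2}$. Under (C1) we have $0\le q(t_i)\le\rho<1$
for $i\le r$, so the series
\[
A=\sum_{k\ge0}(k+1)\,|L(q^k)|,\qquad B=\sum_{k\ge0}(k+1)\,|L\{(t-1)q^k\}|
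\]
converge. None of $A$, $B$ and $N$ involves a working ratio. The series $B$ is
needed only for the rate.

\begin{Lemma}\label{lem:det}
Suppose that (C1) holds and $\Delta_n>0$. For $\gamma\ge0$, let
$\kappa=\min\{(1+\gamma)^2,\,n/(n-r)\}$, with $n/0=\infty$. Then
\begin{align*}
\Delta_n\,|\widetilde\theta^2_\gamma-\theta^2|
&\le\min\{2CA,\ B+\kappa\Delta_n^{1/2}A\}+C^4\kappa|N|,\\
|\widetilde\sigma^2_\gamma-\sigma^2|
&\le|\widetilde\theta^2_\gamma-\theta^2|+A+\kappa|N| .
\end{align*}
\end{Lemma}

Lemma~\ref{lem:det} holds for every realization of the data. The next lemma
controls the individual terms on its right-hand side.

\begin{Lemma}\label{lem:prob}
Suppose that Assumption~\ref{as} and (C1) hold.
\begin{itemize}
\item[(i)] $\E[N^2\mid\Lambda]\lesssim(n-r)/n^2$.
\item[(ii)] Under (C2), $L(f)=o_p(1)$ for each fixed polynomial $f$.
\item[(iii)] Under (C3), there is a function $Y_n\ge0$ of $\Lambda$ with
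$\E Y_n\lesssim1$ such that, for all polynomials $f$,
\[
\E[L(f)^2\mid\Lambda]\le\frac{Y_n}{n}\,\|f\|_r^2,
\qquad\text{where }\|f\|_r^2=\frac1r\sum_{i=1}^rf(t_i)^2 .
\]
\end{itemize}
\end{Lemma}

We can now state the main theorem.

\begin{Theorem}\label{thm:consis}
Suppose that Assumption~\ref{as}, (C1) and (C2) hold, and that
$\Delta_n\to\Delta>0$ in probability.
\begin{itemize}
\item[(i)] Every SMILE estimator with $\widehat\gamma=O_p(1)$ converges in
probability to $(\theta^2,\sigma^2)$.
\item[(ii)] If $r=n$, or if $n-r\to\infty$ in probability, the same holds with no
restriction on $\widehat\gamma$.
\item[(iii)] With probability tending to one, \eqref{eq:smile} has a positive
solution with $\gamma_0/2\le\widehat\gamma\le2\gamma_0$.
\end{itemize}
\end{Theorem}

Part (i) contains Theorem~1 of \citet{wanglin}, whose solutions have
$\widehat\gamma$ in a fixed compact subset of $(0,\infty)$; see Section~A of their
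Supplementary Material. Parts (ii) and (iii) are additions. The next result
contains their Theorem~2, which uses the same convention. It allows
$\Delta_n\to0$.

\begin{Theorem}\label{thm:rate}
Suppose that Assumption~\ref{as}, (C1) and (C3) hold. Every SMILE estimator with
$\widehat\gamma=O_p(1)$ satisfies
\[
|\widehat\theta^2-\theta^2|+|\widehat\sigma^2-\sigma^2|
=O_p\Big(\frac1{\sqrt n}+\frac1{\sqrt{n\Delta_n}}\Big).
\]
\end{Theorem}

Theorem~\ref{thm:consis}(ii) leaves out null spaces of bounded positive dimension.
In that case some restriction on the solution is necessary.

\begin{Proposition}\label{prop}
There is a model with $r=n-1$ that satisfies Assumption~\ref{as}, (C1), (C2) and
$\Delta_n\to1/12$, in which \eqref{eq:smile} has a positive solution with
$\widehat\gamma>4n$ with probability at least $1/2-o(1)$.
\end{Proposition}

\section{Discussion}\label{sec:discussion}

The proofs of Theorems~\ref{thm:consis}(i) and~\ref{thm:rate} use only that the
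estimator is a least-squares fit at some ratio $0\le\gamma=O_p(1)$, which may
depend on the data in any way. They therefore also cover the unweighted moment
estimator, for which $\gamma=0$. They cover a single Fisher scoring step with exact
traces as well, since a step from a point with ratio $\gamma$ lands on
$(\widetilde\theta^2_\gamma,\widetilde\sigma^2_\gamma)$. Thus the stated rate does
not require iterating to convergence.

Checking (C1) and (C2) for a particular similarity matrix is a separate question.
\citet{wanglin} treat the Gram matrix by random matrix theory and the decorrelated
matrix directly, and we do not revisit those applications.

\appendix
\section{Proofs of main theorems and lemmas}

\subsection{Proof of Theorem~\ref{thm:consis}}\label{pf:consis}

Each term of $A$ is $o_p(1)$ by Lemma~\ref{lem:prob}(ii). Also
$|L(q^k)|\le\rho^k\av{|e|}$ and $\E\av{|e|}\le2(\theta^2+\sigma^2)$, so the expected
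tail of the series is small uniformly in $n$. Hence $A=o_p(1)$. By
Lemma~\ref{lem:prob}(i), $N=o_p(1)$. Lemma~\ref{lem:det} at
$\gamma=\widehat\gamma$ and \eqref{eq:fixed} now give
\[
|\widehat\theta^2-\theta^2|+|\widehat\sigma^2-\sigma^2|\le o_p(1)+O_p(1)\,\kappa|N| .
\]
Since $\kappa\le(1+\widehat\gamma)^2$, this proves (i).

For (ii), $N=0$ when $r=n$. When $r<n$, Lemma~\ref{lem:prob}(i) gives
$\kappa|N|\le n|N|/(n-r)=O_p\{(n-r)^{-1/2}\}$.

For (iii), Lemma~\ref{lem:det} shows that the fits are consistent uniformly over
$\gamma\in J=[\gamma_0/2,2\gamma_0]$. With probability tending to one they are
therefore positive on $J$, and the continuous map
$\gamma\mapsto\widetilde\theta^2_\gamma/\widetilde\sigma^2_\gamma$ sends $J$ into
itself. It has a fixed point by the intermediate value theorem, and the fit at that
point satisfies \eqref{eq:fixed}. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

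There is nothing to prove on the event $\Delta_n=0$, so we work on its complement,
which is determined by $\Lambda$. Since $\|t-1\|_r\le C$,
\[
\|t-1\|_r^2\le\alpha\|t-1\|_r^2+(1-\alpha)C^2\le C^2\Delta_n .
\]
Thus $\|q^k\|_r\le\rho^k$ and $\|(t-1)q^k\|_r\le C\rho^k\Delta_n^{1/2}$. Apply
Lemma~\ref{lem:prob}(iii) to each term of $A$ and $B$, and
Lemma~\ref{lem:prob}(i) with $(n-r)/n\le\Delta_n$ to $N$. This gives
\[
\E\big[A+\Delta_n^{-1/2}(B+|N|)\ \big|\ \Lambda\big]
\lesssim(1+Y_n^{1/2})\,n^{-1/2}.
\]
By Markov's inequality, $A=O_p(n^{-1/2})$ and $B+|N|=O_p\{(\Delta_n/n)^{1/2}\}$.
Substitute these into Lemma~\ref{lem:det} at $\gamma=\widehat\gamma$, where
$\kappa=O_p(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:det}}\label{pf:det}

\paragraph{Step 1: the weights.}
Let $s=\gamma C/(\alpha+\gamma C)\in[0,1)$, and for $0\le t\le C$ set
\begin{equation}\label{eq:series}
w(t)=\{1-sq(t)\}^{-2}=\sum_{k\ge0}(k+1)s^kq(t)^k .
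\end{equation}
Then $w_i=w(t_i)=w(0)(1+\gamma\lambda_i)^{-2}$, so the $w_i$ may be used as the
weights of the fit. The function $w$ is nonincreasing and at least one, and
$w_i\le(1-\rho)^{-2}=C^4$ for $i\le r$. The average $\av{(1+\gamma\lambda)^{-2}}$ is
at least $(1+\gamma)^{-2}$ by Jensen's inequality, and at least $(n-r)/n$ because of
the zero eigenvalues. Hence $w(0)\le\kappa\av{w}$.

Let $m=\av{wt}/\av{w}$. Monotonicity gives
$\av{w\cdot(t-\alpha)}=\av{\{w-w(\alpha)\}(t-\alpha)}\le0$. Therefore
\[
0\le m\le\alpha,\qquad w(0)\,m\le\kappa\av{wt}\le C^4\kappa .
\]

\paragraph{Step 2: slope and intercept.}
Since $z_i^2=\theta^2\lambda_i+\sigma^2+e_i$ and $\lambda_i=t_i/\alpha$, the
formulas of simple regression read
\[
\widetilde\theta^2_\gamma-\theta^2=\frac{\alpha\av{(t-m)we}}{\av{(t-m)^2w}},
\qquad
\widetilde\sigma^2_\gamma-\sigma^2
=\frac{\av{we}}{\av{w}}-\frac m\alpha\,(\widetilde\theta^2_\gamma-\theta^2).
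\]
Because $w\ge1$, $\av{t}=\alpha$ and $1-\alpha\le\Delta_n$,
\[
\av{(t-m)^2w}\ge\av{(t-\alpha)^2}=\Delta_n-(1-\alpha)^2\ge\alpha\Delta_n .
\]
Separating the indices $i>r$ in both numerators and using Step~1, we obtain
\begin{align*}
\Delta_n\,|\widetilde\theta^2_\gamma-\theta^2|&\le|L\{(t-m)w\}|+C^4\kappa|N|,\\
|\widetilde\sigma^2_\gamma-\sigma^2|
&\le|\widetilde\theta^2_\gamma-\theta^2|+|L(w)|+\kappa|N| .
\end{align*}

\paragraph{Step 3: removing the ratio.}
By \eqref{eq:series} and $s^k\le1$, both $|L(w)|$ and $|L(qw)|$ are at most $A$.
Writing $t-m=(C-m)-Cq$ gives $|L\{(t-m)w\}|\le2CA$. This is all that
Theorem~\ref{thm:consis} requires.

For the other bound, write $t-m=(t-1)+(1-m)$. By \eqref{eq:series},
$|L\{(t-1)w\}|\le B$. Finally,
$|1-m|=|\av{(1-t)w}|/\av{w}\le\kappa\av{|t-1|}\le\kappa\Delta_n^{1/2}$. \qed

\subsection{Proof of Lemma~\ref{lem:prob}(i) and (ii)}\label{pf:prob1}

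\paragraph{The noise.}
For a symmetric matrix $F$ determined by $S$, let
$Q(F)=2g\tr F\varepsilon+\varepsilon\tr F\varepsilon-\sigma^2\Trace(F)$. The
variables $\varepsilon_j^2-\sigma^2$ and $\varepsilon_j\varepsilon_k$ $(j<k)$ are
centered and mutually uncorrelated, with bounded variances. Hence
\begin{equation}\label{eq:Q}
\E[Q(F)^2\mid X,S]\lesssim\|Fg\|^2+\Trace(F^2).
\end{equation}
If $F$ is the projection onto the null space of $S$, then $Fg=0$ and $N=Q(F)/n$.
This proves (i). If $F=\sum_{i\le r}f(t_i)u_iu_i\tr$, then
\begin{equation}\label{eq:split}
L(f)=\frac1r\sum_{i=1}^rt_if(t_i)(\xi_i^2-\theta^2)+\frac{Q(F)}n .
\end{equation}
For a fixed polynomial $f$, the operator norm of $F$ is bounded by (C1). The last
term then has second moment $O(1/n)$ by \eqref{eq:Q}.

\paragraph{The signal.}
Put $d_i=\xi_i^2/\|\xi\|^2-1/r$, so that $\sum_{i\le r}|d_i|\le2$. We first pass
from $\lambda_i$ to $t_i$ in (C2). For real $\omega$ and $\mathrm i=\sqrt{-1}$, we
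have $|\alpha^{\mathrm i\omega}|=1$, and (C2) applied to real and imaginary parts
gives
\[
\Big|\sum_{i\le r}d_it_i^{\mathrm i\omega}\Big|
=\Big|\sum_{i\le r}d_i\lambda_i^{\mathrm i\omega}\Big|=o_p(1).
\]
By the Stone--Weierstrass theorem, linear combinations of the functions
$t^{\mathrm i\omega}$ approximate any continuous $h$ uniformly on $[C^{-1},C]$.
Hence $\sum_{i\le r}d_ih(t_i)=o_p(1)$. Taking $h(t)=tf(t)$ and $h(t)=t$, and using
\eqref{eq:T}, we get
\[
\frac1r\sum_{i\le r}t_if(t_i)\xi_i^2
=T\,\frac{\sum_{i\le r}t_if(t_i)\xi_i^2/\|\xi\|^2}{\sum_{i\le r}t_i\xi_i^2/\|\xi\|^2}
=\{\theta^2+o_p(1)\}\,\frac{r^{-1}\sum_{i\le r}t_if(t_i)+o_p(1)}{1+o_p(1)} .
\]
So the first term in \eqref{eq:split} is also $o_p(1)$, which proves (ii). \qed

\subsection{Proof of Lemma~\ref{lem:prob}(iii)}

For any $c\in\mathbb R^r$ determined by $\Lambda$, condition (C3) gives
\begin{equation}\label{eq:c}
\E\Big[\Big\{\frac1r\sum_{i\le r}c_i(\xi_i^2-\theta^2)\Big\}^2\ \Big|\ \Lambda\Big]
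=(\tau^2-\theta^2)^2\Big(\frac1r\sum_{i\le r}c_i\Big)^2+\frac{c\tr\Omega c}{r^2}.
\end{equation}
For $c_i=t_i$ the left side is $D=\E[(T-\theta^2)^2\mid\Lambda]$. Since
$\sum_{i\le r}t_i=r$ and $\sum_{i\le r}t_i^2\ge r$,
\[
D\ge(\tau^2-\theta^2)^2+c'\lambda_{\max}(\Omega)/r .
\]
For $c_i=t_if(t_i)$, the right side of \eqref{eq:c} is therefore at most
\[
C^2\|f\|_r^2\,\{(\tau^2-\theta^2)^2+\lambda_{\max}(\Omega)/r\}\lesssim D\,\|f\|_r^2 .
\]
This bounds the first term in \eqref{eq:split}. For the second, \eqref{eq:Q} and
$\lambda_i\le Cn/r$ give
\[
\E[Q(F)^2\mid\Lambda]\lesssim\sum_{i\le r}f(t_i)^2(\tau^2\lambda_i+1)
\le n(C\tau^2+1)\|f\|_r^2 .
\]
The claim follows with $Y_n$ a constant multiple of $nD+\tau^2+1$. Indeed,
\eqref{eq:T} shows that $n\E D\lesssim1$ and $\E\tau^2=\E T=\theta^2$. \qed

\section{An inconsistent solution: proof of Proposition~\ref{prop}}

This example is not used in the proofs above. Let $p=n$ and $\Sigma=\I$, let $X$
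have standard Gaussian entries, and let $\varepsilon_i=\pm\sigma$ with equal
probabilities. Since $X$ is almost surely invertible, any positive semi-definite
matrix built from $g=X\beta$ has the form $XWX\tr$.

Choose $j<k$ to minimize $(g_j-g_k)^2/(g_j^2+g_k^2)$. The minimum is almost surely
positive. It is $O_p(n^{-2})$ by the pigeonhole principle, because a positive
limiting fraction of the $g_i$ lie in $[1,2]$. Let $u_n$ be the unit vector
supported on $\{j,k\}$ with entries proportional to $(g_k,-g_j)$, so that
$u_n\tr g=0$.

Take $r=n-1$, with $t_1,\dots,t_r$ equally spaced from $1/2$ to $3/2$. Choose an
orthonormal basis $u_1,\dots,u_r$ of $u_n^\perp$ with
$u_i\tr g=\|g\|(\lambda_i/n)^{1/2}$. This is possible because the squares of these
numbers sum to $\|g\|^2$. For $S=\sum_{i\le r}\lambda_iu_iu_i\tr$, all the $\xi_i^2$
are equal. Thus (C2) holds, (C1) holds with $C=2$, and $\Delta_n\to1/12$. On the
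event $\varepsilon_j=\varepsilon_k$, which has probability $1/2$, we have
$0<z_n^2=O_p(n^{-2})$.

For $\delta>0$, put $R_l=\sum_{i=1}^nz_i^2(\lambda_i+\delta)^{-l}$. The pair
$\widehat\theta^2=R_1/n$, $\widehat\sigma^2=\delta R_1/n$ solves \eqref{eq:smile}
exactly when
\[
G(\delta)=\frac{n\delta R_2}{R_1}-\sum_{i=1}^n\frac{\delta}{\lambda_i+\delta}=0 .
\]
On the event above, $z_n\ne0$, so $G(\delta)\to n-1>0$ as $\delta\downarrow0$. At
$\delta=1/(4n)$ and for large $n$, we have $\delta R_2\le2\delta R_1+z_n^2/\delta$
and $R_1\ge\|y\|^2/2$. The term $i=n$ of the sum in $G$ equals one, so
\[
G\Big(\frac1{4n}\Big)\le\frac12+\frac{8n^2z_n^2}{\|y\|^2}-1=-\frac12+O_p(n^{-1}).
\]
With probability at least $1/2-o(1)$, therefore, $G$ has a zero $\delta<1/(4n)$.
The corresponding solution has $\widehat\gamma=1/\delta>4n$. \qed

\end{document}
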